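# Piggyback differentiation of expected losses for saddle-point problems without smoothness, strong convexity or uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piggyback method for differentiating a loss of the solution of a convex-concave saddle-point problem with respect to parameters of the bilinear term. The convex functions are arbitrary. We assume that saddle points exist and obey a polynomial bound, that the loss is $C^{1,1}$ and involves primal variables whose linear cost is random with a smooth, sufficiently decaying density, and that the Jacobians used for the proximity operators obey the chain rule. Solutions may then be non-unique and may jump. We prove that $N$ iterations, with a quadratic regularization of order $(\log N)/N$, give an estimator whose mean converges to the gradient of the expected loss, jumps included, at almost every parameter. After smooth averaging in the parameter, the error is $O((\log N)/N)$. No regularization is needed for linear losses. If the primal function is strongly convex and its whole linear cost is random, the unregularized time-averaged estimator has bias $O(N^{-1/2})$ and bounded variance, both integrated over the parameter.

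**Key words.** Saddle-point problems, piggyback algorithm, adjoint methods, bilevel learning, envelope theorem

**AMS subject classifications.** 90C31, 90C47, 90C15, 49M29

## 1. Introduction

In [10], Chambolle and Pock learned discretizations of the total variation (TV) by gradient descent on a reconstruction error. They obtained the gradient from the "piggyback" method of Griewank and Faure [15], which updates an adjoint state alongside a primal-dual algorithm and stores no trajectory. With Bogensperger, they proved in [3] that for
$$\min_x\max_y\ \langle Kx,y\rangle+g(x)-f^*(y)$$
this method converges to the derivative of the loss with respect to $K$, provided $g$ and $f^*$ are strongly convex and their conjugates are locally $C^{2,\alpha}$.

The models that motivated the method violate these assumptions. An $\ell^1$ penalty typically has many dual solutions. In [10], the learned operator couples two variables in neither of which the problem is strongly convex or concave. The authors of [3] single out two obstacles: the non-uniqueness of $y$, and the possibility that the iterates fall where a proximity operator has no derivative.

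Later work has weakened the smoothness requirements for a given data sample. Bolte, Pauwels and Vaiter [7] treat iterations whose conservative Jacobians are contractions, and rates in the contractive case are found in [14]. Mehmood and Ochs [18] use partial smoothness and nondegeneracy. A posteriori bounds in the smooth setting of [3] are given in [4]. Suonperä and Valkonen [21] use coderivative adjoints, under conditions of metric regularity type. Bolte, Pauwels and Traoré [6] remove uniqueness for definable problems, but they differentiate the optimal value and not a loss of the solution.

Without strong convexity there is a further obstacle. The solution can jump, and the mean of the exact sample gradients is then not the gradient of the mean loss, which is what learning requires. The perturbed optimizers of [2] deal with this when the parameter is the vector to which the noise is added, by differentiating the density. This does not apply to $K$. For finitely many possible outputs, McAllester, Hazan and Keshet [17] recover the gradient of the mean as a limit of finite differences between exact solutions. Quadratic regularization of linear programs is used in [22] to obtain a differentiable surrogate.

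In this paper we show that the piggyback method with a vanishing regularization computes, in expectation and at almost every parameter, the gradient of the expected loss. This holds for arbitrary convex $f$ and $g$, under assumptions (H1)–(H4) below: bounded saddle points, noisy data, a $C^{1,1}$ loss and consistent Jacobians. To our knowledge, it is the first convergence theorem for an adjoint iteration that covers discontinuous solution maps of general convex problems. For strongly convex $g$ we also treat the unregularized algorithm, with no uniqueness of $y$. This gives, in expectation, the extension asked for in [3].

Several ingredients are known. We exchange the mixed derivatives of a value function as in [12, 17], and integrate by parts against the noise as in Stein's lemma (see [11]). We use the envelope theorem of Milgrom and Segal [19], and Minty's parametrization [20] in the spirit of [1]. Our main observation is that, in Minty's coordinates, the mean of the adjoint formula is the integral of a pointwise convergent function against a sum of Jacobian determinants. It therefore passes to the limit across jumps. A second observation, used for the unregularized algorithm, is that the energy of the differentiated iterates is bounded by a total derivative in the parameter, plus a bounded term.

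Section 2 states the results. Section 3 collects facts on value functions, Section 4 proves the gradient formula, and Section 5 analyses the algorithm. Section 6 contains applications and two counterexamples.

## 2. Derivatives of expected losses

Let $g$ and $f$ be proper, convex and lower semicontinuous on $\mathbb R^n$ and $\mathbb R^m$. Let $P:\mathbb R^n\to\mathbb R^p$ be the projection on the first $p$ coordinates. For a parameter $\theta\in\mathbb R^d$ and data $z\in\mathbb R^p$, consider
$$\min_x\max_y\ \Lambda(x,y):=\langle K(\theta)x,y\rangle+g(x)-\langle z,Px\rangle-f^*(y).\tag{S}$$
In denoising, $z$ is the noisy image and $g$ contains the term $\frac12|Px|^2$. We denote the value by $V(\theta,z)$. The set $S(\theta,z)$ of saddle points consists of the $w=(x,y)$ such that
$$P^*z-K^*y\in\partial g(x),\qquad Kx\in\partial f^*(y).\tag{2.1}$$
We write $\partial_i=\partial/\partial\theta_i$ and $K_i=\partial_iK$, and assume the following.

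**(H1)** $K$ is $C^2$, with $\|K\|\le L$ and $\|K_i\|,\|\partial_iK_i\|\le L'$.

**(H2)** For all $(\theta,z)$, the set $S(\theta,z)$ is nonempty and its elements have norm at most $B(z)=B_0(1+|z|^2)^{r/2}$, where $r\geq1$.

**(H3)** The loss $\ell:\mathbb R^p\to\mathbb R$ has a $\beta$-Lipschitz gradient, and $z$ has a density $\rho\in C^1$ with
$$I:=\int B^5(\rho+|\nabla\rho|)\,dz<\infty .$$

Nondegenerate Gaussian noise satisfies (H3). If (H1)–(H2) hold only near some $\theta_0$, the results apply locally: compose $K$ with a smooth map into a small ball that equals the identity near $\theta_0$.

The function $V(\theta,\cdot)$ is concave, and $-Px$ is a supergradient for every saddle point. Hence $\xi(\theta,z):=Px$ is unique for almost every $z$, and we can define the expected loss
$$R(\theta)=\mathbb E\,\ell(\xi(\theta,z)).$$
All expectations are over $z$ unless stated otherwise.

**Piggyback algorithm.** Fix $\varepsilon\in[0,1]$ and set $g_\varepsilon=g+\frac\varepsilon2|\cdot|^2$, $f^*_\varepsilon=f^*+\frac\varepsilon2|\cdot|^2$. Take $\tau,\sigma>0$ with $\tau\sigma L^2<1$, a fixed $w^0=(x^0,y^0)$, and $(X^0,Y^0)=0$. For $k\ge1$:

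1. set $\tilde x^k=x^{k-1}-\tau(K^*y^{k-1}-P^*z)$ and $x^k=\operatorname{prox}_{\tau g_\varepsilon}(\tilde x^k)$;
2. set $\tilde y^k=y^{k-1}+\sigma K(2x^k-x^{k-1})$ and $y^k=\operatorname{prox}_{\sigma f_\varepsilon^*}(\tilde y^k)$;
3. set $X^k=J_k\big[X^{k-1}-\tau(K^*Y^{k-1}+P^*\nabla\ell(Px^{k-1}))\big]$;
4. set $Y^k=H_k\big[Y^{k-1}+\sigma K(2X^k-X^{k-1})\big]$;
5. output $G^k_i=\langle K_ix^k,Y^k\rangle+\langle K_iX^k,y^k\rangle$ for $i=1,\dots,d$.

This is Algorithm 1 of [3], applied to $g_\varepsilon$ and $f_\varepsilon^*$. The matrices $J_k$ and $H_k$ stand for the derivatives of the two proximity operators. Let $\gamma\ge0$ be such that $g-\frac\gamma2|\cdot|^2$ is convex; $\gamma=0$ is allowed. The iterates are locally Lipschitz in $(\theta,z)$, and we write $D$ for their derivative.

**(H4)** $J_k$ and $H_k$ are measurable in $(\theta,z)$. Almost everywhere they are symmetric and
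$$0\le J_k\le\frac{\mathrm{Id}}{1+\tau(\gamma+\varepsilon)},\quad 0\le H_k\le\frac{\mathrm{Id}}{1+\sigma\varepsilon},\quad Dx^k=J_kD\tilde x^k,\quad Dy^k=H_kD\tilde y^k .$$

Classical Jacobians satisfy (H4) if they exist along the iterates for almost every $(\theta,z)$. However, the iterates need not avoid the nondifferentiability sets. For semialgebraic $f$ and $g$, any measurable choice of Clarke Jacobians works, and for general $f$ and $g$ an admissible choice always exists (Section 3.3).

We assume (H1)–(H4) throughout, and enlarge $B_0$ so that $B_0\ge1+|w^0|+|\nabla\ell(0)|$. Constants $C$ depend only on $L,L',\beta,r,\tau,\sigma$, and also on $\gamma$ in Theorem 2.3(b). A *test density* is a compactly supported $C^1$ probability density $\mu$ on $\mathbb R^d$, and we put $\kappa_i=1+\|\partial_i\mu\|_{L^1}$.

To describe $\nabla R$, we parametrize the solutions by $v=z+Px$. Let
$$\tilde S(\theta,v)=\{(x,y):(x,y)\in S(\theta,v-Px)\}.$$
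We shall see that this set is nonempty, that $Z(v):=v-Px$ does not depend on the chosen element, and that $Z$ is 1-Lipschitz. Omitting $\theta$, define
$$F(v)=\rho(Z(v))\,\nabla\ell(v-Z(v)),\qquad \omega=\sum_{j=1}^p\det D_v(Z_1,\dots,Z_{j-1},F_j,Z_{j+1},\dots,Z_p).\tag{2.2}$$

**Theorem 2.1.** *The function $R$ is Lipschitz, with $|\partial_iR|\le CI$. For almost every $(\theta,v)$, the quantity $\langle K_ix,y\rangle$ takes a single value $\tilde\varphi_i(\theta,v)$ on $\tilde S(\theta,v)$. For almost every $\theta$,*
$$\partial_iR(\theta)=\int\tilde\varphi_i(\theta,v)\,\omega(\theta,v)\,dv.\tag{2.3}$$

A jump of $\xi$ across a hypersurface occupies positive volume in $v$, so (2.3) includes its contribution. Our main result is that the algorithm finds this gradient. Put
$$\lambda=(1+\varepsilon\min\{\tau,\sigma\})^{-1/2}.$$

**Theorem 2.2.** *For large $N$, run $N$ iterations with $\varepsilon=\varepsilon_N\in(0,1]$, where $\varepsilon_N\to0$ and $\lambda^N\le N^{-2}$. Then:*

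1. *$\mathbb E\,G^N(\theta,z)\to\nabla R(\theta)$ for almost every $\theta$;*
2. *for every test density, $\big|\int(\mathbb E\,G_i^N-\partial_iR)\,\mu\,d\theta\big|\le CI\kappa_i\,\varepsilon_N$;*
3. *$\mathbb E|G^N_i|^2\le CI/\varepsilon_N$ for almost every $\theta$.*

The smallest admissible choice is $\varepsilon_N\sim4\log N/(N\min\{\tau,\sigma\})$. The functions $f,g$ and the dimensions enter the bounds only through $I$. Section 6.2 shows that both powers of $\varepsilon_N$ are attained, and that $\varepsilon=0$ can give a wrong limit. In the following two cases, however, no regularization is needed.

**Theorem 2.3.** *Let $\varepsilon=0$.*

*(a) If $\ell$ is linear, then $\mathbb E\,G^N(\theta,z)\to\nabla R(\theta)$ for almost every $\theta$.*

*(b) If $\gamma>0$ and $P=\mathrm{Id}$, then $\bar G^N=\frac1N\sum_{k=1}^NG^k$ satisfies, for every test density,*
$$\int|\mathbb E\,\bar G_i^N-\partial_iR|\,\mu\,d\theta\le CnI\sqrt{\kappa_i/N},\qquad\int\mathbb E|\bar G_i^N|^2\,\mu\,d\theta\le CI\kappa_i .$$

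For deterministic data, the algorithm can supply its own vanishing noise.

**Corollary 2.4.** *Fix $z_0$ and let $\mathcal L(\theta)=\ell(Px^\dagger)$, where $(x^\dagger,y^\dagger)$ is the element of $S(\theta,z_0)$ of least norm. Run $N$ iterations with $\lambda^N=N^{-4}$ and $z=z_0+N^{-2}\zeta$, where $\zeta$ is standard Gaussian. Then $\mathbb E\,G^N\to\nabla\mathcal L$ in the sense of distributions.*

## 3. Value functions and regularization

From now on we fix $i$ and often omit it.

### 3.1. The envelope formula

The next lemma is a form of [19, Theorem 4]. We include a short proof.

**Lemma 3.1.** *Let $\tilde g$ be proper, convex and lower semicontinuous. Suppose that the sets $T(\theta)$ of saddle points of $\langle K(\theta)x,y\rangle+\tilde g(x)-f^*(y)$ are nonempty and uniformly bounded. Then, at almost every $\theta$ of any line parallel to $e_i$, the quantity $\langle K_ix,y\rangle$ is constant on $T(\theta)$.*

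*Proof.* Parametrize the line by $t$ and let $U(t)$ be the value. For $(x,y)\in T(t)$ and $(x',y')\in T(t')$, the saddle inequalities give
$$\langle(K(t')-K(t))x',y\rangle\le U(t')-U(t)\le\langle(K(t')-K(t))x,y'\rangle.\tag{3.1}$$
Thus $U$ is Lipschitz.

Call $t$ exceptional if some open ball with rational center and radius meets the graph of $T$, and meets it only above $t$. There are countably many such $t$. For any other $t$, each point $(t,x,y)$ of the graph is a limit of graph points with $t'\ne t$. If also $U'(t)$ exists, dividing (3.1) by $t'-t$ yields $U'(t)=\langle K_ix,y\rangle$. ∎

By (2.1) and (H2), $S$ is locally bounded and has a closed graph. The oscillation of $\langle K_ix,y\rangle$ on $S(\theta,z)$ is therefore upper semicontinuous, hence Borel. By Lemma 3.1 and Fubini's theorem, it vanishes for almost every $(\theta,z)$. We call the common value $\varphi(\theta,z)$.

### 3.2. The regularized problem

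For $\varepsilon>0$, let $w_\varepsilon=(x_\varepsilon,y_\varepsilon)$ and $V_\varepsilon$ be the unique saddle point and the value of (S) with $g_\varepsilon,f^*_\varepsilon$. Set
$$\xi_\varepsilon=Px_\varepsilon,\quad u_\varepsilon=\nabla\ell(\xi_\varepsilon),\quad\varphi_\varepsilon=\langle K_ix_\varepsilon,y_\varepsilon\rangle,\quad R_\varepsilon=\mathbb E\,\ell(\xi_\varepsilon).$$
For $w\in S(\theta,z)$, monotonicity gives $\langle w_\varepsilon,w_\varepsilon-w\rangle\le0$, so $|w_\varepsilon|\le|w|\le B$. Cluster points as $\varepsilon\to0$ satisfy (2.1). Hence $w_\varepsilon$ converges to the saddle point of least norm, and $R_\varepsilon\to R$ pointwise.

By strong monotonicity, $w_\varepsilon$ is Lipschitz with constant $1/\varepsilon$ in $z$, and locally with constant $CB/\varepsilon$ in each $\theta_i$ and in $\varepsilon$. The comparison used in (3.1) then shows that $V_\varepsilon$ has the locally Lipschitz derivatives
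$$\nabla_zV_\varepsilon=-\xi_\varepsilon,\qquad\partial_iV_\varepsilon=\varphi_\varepsilon,\qquad\partial_\varepsilon V_\varepsilon=\tfrac12(|x_\varepsilon|^2-|y_\varepsilon|^2).\tag{3.2}$$
All integrations by parts in $z$ below concern fields in $W^{1,1}(\mathbb R^p)$, by (H3).

**Lemma 3.2.** *Let $A_\varepsilon(\theta)=\int\varphi_\varepsilon\operatorname{div}(\rho u_\varepsilon)\,dz$. Then $\partial_iR_\varepsilon=A_\varepsilon$ almost everywhere, and for all $\theta$,*
$$\int B^4|\operatorname{div}(\rho u_\varepsilon)|\,dz\le CI,\qquad|A_\varepsilon|\le CI,\qquad|R_\varepsilon-R|\le CI\varepsilon.\tag{3.3}$$

*Proof.* Since $V_\varepsilon$ is concave in $z$, the matrix $D_z\xi_\varepsilon$ is symmetric and nonnegative almost everywhere. Also $|D_zu_\varepsilon\,e|\le\beta|D_z\xi_\varepsilon\,e|$ for every vector $e$. Computing the trace in an eigenbasis of $D_z\xi_\varepsilon$ gives $|\operatorname{div}u_\varepsilon|\le\beta\operatorname{div}\xi_\varepsilon$. As $|\nabla B|\le rB$,
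$$\int B^4\rho\operatorname{div}\xi_\varepsilon\,dz=-\int\langle\nabla(B^4\rho),\xi_\varepsilon\rangle\,dz\le CI.$$
Together with $|u_\varepsilon|\le CB$, this proves the first bound. The second follows from $|\varphi_\varepsilon|\le CB^2$.

By (3.2), $\partial_i\xi_\varepsilon=-\nabla_z\varphi_\varepsilon$ almost everywhere. Hence, for almost every $\theta$,
$$\partial_iR_\varepsilon=-\int\rho\,\langle u_\varepsilon,\nabla_z\varphi_\varepsilon\rangle\,dz=A_\varepsilon.$$
The same computation with $\partial_\varepsilon V_\varepsilon$ in place of $\varphi_\varepsilon$ gives $|\partial_\varepsilon R_\varepsilon|\le CI$ for almost every $(\theta,\varepsilon)$. Since $R_\varepsilon$ is locally Lipschitz in $(\theta,\varepsilon)$ and tends to $R$, the last bound follows. ∎

### 3.3. Admissible Jacobians

The map $\Pi=\operatorname{prox}_{\tau g_\varepsilon}$ is the gradient of a convex function, and has Lipschitz constant $(1+\tau(\gamma+\varepsilon))^{-1}$. Its classical and Clarke Jacobians therefore lie in the compact convex set of symmetric matrices specified in (H4). If $g$ is semialgebraic, Clarke Jacobians obey the chain rule almost everywhere along Lipschitz curves [5], and Fubini's theorem gives (H4).

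For general $g$, let $\Pi_j$ be mollifications of $\Pi$. Then $D(\Pi_j\circ\tilde x^k)=\nabla\Pi_j(\tilde x^k)D\tilde x^k$, and the left-hand side tends to $Dx^k$ in distributions. Any weak-$*$ cluster point of $\nabla\Pi_j(\tilde x^k)$ in $L^\infty$ is thus an admissible $J_k$. The same arguments apply to $H_k$.

## 4. Proof of Theorem 2.1

Lemma 3.2 shows that $R$ is Lipschitz with the stated bound, and that $A_\varepsilon\to\partial_iR$ in distributions. We must find the pointwise limit of $A_\varepsilon$. In the variable $z$, the factor $\operatorname{div}(\rho u_\varepsilon)$ can concentrate exactly where $\varphi_\varepsilon$ becomes discontinuous, so we change variables.

*Step 1: Minty's coordinates.* Fix $\theta$. Since $\xi_\varepsilon$ is monotone and Lipschitz, $z\mapsto z+\xi_\varepsilon(z)$ is a bi-Lipschitz bijection of $\mathbb R^p$. Its inverse $Z_\varepsilon$ is 1-Lipschitz, has positive Jacobian almost everywhere, and satisfies $|Z_\varepsilon(v)|\le|v|+B(0)$.

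For fixed $v$, the points $w_\varepsilon(\theta,Z_\varepsilon(v))$ are thus bounded, and their cluster points as $\varepsilon\to0$ belong to $\tilde S(\theta,v)$. In particular this set is nonempty. By (2.1), it is the set of saddle points in Lemma 3.1 for
$$\tilde g(x)=g(x)+\tfrac12|Px|^2-\langle v,Px\rangle.$$
Strict convexity in $Px$ shows that $Px$ is constant on it. So $Z$ is well defined, $Z_\varepsilon\to Z$ locally uniformly, and $Z$ is 1-Lipschitz.

*Step 2: the first factor converges pointwise.* We have $\tilde S(\theta,v)\subset S(\theta,Z(v))$ and $|Z(v)|\le|v|+B(0)$. Hence $\tilde S$ is bounded, uniformly in $\theta$ and locally uniformly in $v$. Its graph is closed. As in Section 3.1, Lemma 3.1 and Fubini's theorem show that $\tilde\varphi$ is well defined almost everywhere.

Fix $\theta$ such that $\tilde\varphi(\theta,v)$ is defined for almost every $v$. By Step 1, $\varphi_\varepsilon\circ Z_\varepsilon\to\tilde\varphi$ almost everywhere, with locally uniform bounds. The convergence therefore holds in $L^2_{\rm loc}$.

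*Step 3: the second factor converges weakly.* Define $F_\varepsilon$ and $\omega_\varepsilon$ by (2.2), with $Z_\varepsilon$ in place of $Z$. Then $F_\varepsilon=(\rho u_\varepsilon)\circ Z_\varepsilon$. The $j$-th map in (2.2) is the composition of $Z_\varepsilon$ with
$$z\mapsto(z_1,\dots,z_{j-1},(\rho u_\varepsilon)_j(z),z_{j+1},\dots,z_p),$$
whose Jacobian is $\partial_{z_j}(\rho u_\varepsilon)_j$. The chain rule applies almost everywhere because $Z_\varepsilon$ is bi-Lipschitz. It gives
$$\omega_\varepsilon=\big(\operatorname{div}(\rho u_\varepsilon)\circ Z_\varepsilon\big)\det DZ_\varepsilon,\qquad\text{hence}\qquad A_\varepsilon(\theta)=\int(\varphi_\varepsilon\circ Z_\varepsilon)\,\omega_\varepsilon\,dv .$$
On each ball, the maps $Z_\varepsilon$ and $F_\varepsilon=\rho(Z_\varepsilon)\nabla\ell(\mathrm{id}-Z_\varepsilon)$ are Lipschitz uniformly in $\varepsilon$ and converge uniformly to $Z$ and $F$. Jacobian determinants of uniformly Lipschitz, uniformly convergent maps converge weakly [13, §8.2.4]. Thus $\omega_\varepsilon\rightharpoonup\omega$ in $L^2_{\rm loc}$, and $(\varphi_\varepsilon\circ Z_\varepsilon)\,\omega_\varepsilon\rightharpoonup\tilde\varphi\,\omega$ in $L^1_{\rm loc}$.

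*Step 4: conclusion.* Since $|z+\xi_\varepsilon(z)|\le2B(z)$, estimate (3.3) gives
$$\int|v|\,|(\varphi_\varepsilon\circ Z_\varepsilon)\,\omega_\varepsilon|\,dv\le C\int B^3|\operatorname{div}(\rho u_\varepsilon)|\,dz\le CI.$$
The tails are therefore uniformly small, and $A_\varepsilon(\theta)\to\int\tilde\varphi\,\omega\,dv$ for almost every $\theta$. The functions $A_\varepsilon$ are uniformly bounded, so this limit coincides with their distributional limit. We obtain (2.3), together with
$$A_\varepsilon(\theta)\to\partial_iR(\theta)\quad\text{for almost every }\theta.\tag{4.1}$$
∎

## 5. Error analysis and convergence

### 5.1. The linearized iteration

Following [16], let
$$|(X,Y)|_M^2=\tfrac1\tau|X|^2+\tfrac1\sigma|Y|^2-2\langle KX,Y\rangle .$$
Since $\tau\sigma L^2<1$, we have $C^{-1}|W|^2\le|W|_M^2\le2|W|^2/\min\{\tau,\sigma\}$.

Fix a point $(\theta,z)$ where (H4) holds. The *response* to a sequence of sources $s^k=(a^k,b^k)$ is the sequence $W^k=(X^k,Y^k)$ defined by $W^0=0$ and
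$$\begin{aligned}X^k&=J_k[X^{k-1}-\tau K^*Y^{k-1}+\tau a^k],\\ Y^k&=H_k[Y^{k-1}+\sigma K(2X^k-X^{k-1})+\sigma b^k].\end{aligned}$$
It depends linearly on the sources.

**Lemma 5.1.** *Every response satisfies*
$$\tfrac12|W^k|_M^2-\tfrac12|W^{k-1}|_M^2+\varepsilon|W^k|^2+\gamma|X^k|^2\le\langle s^k,W^k\rangle.\tag{5.1}$$
*The same holds with $s^k=0$ for $W^k=w^k-w$, where $w=w_\varepsilon$ if $\varepsilon>0$, and $w\in S(\theta,z)$ if $\varepsilon=0$.*

*Proof.* Let $\tilde X,\tilde Y$ denote the two brackets. The matrix bounds in (H4) give
$$\langle\tilde X-X^k,X^k\rangle\ge\tau(\gamma+\varepsilon)|X^k|^2,\qquad\langle\tilde Y-Y^k,Y^k\rangle\ge\sigma\varepsilon|Y^k|^2.$$
For $w^k-w$, the same inequalities express the monotonicity of $\partial g_\varepsilon$ and $\partial f_\varepsilon^*$. Divide them by $\tau$ and $\sigma$ and add, to find
$$\langle W^k-W^{k-1},W^k\rangle_M+\varepsilon|W^k|^2+\gamma|X^k|^2\le\langle s^k,W^k\rangle .$$
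This implies (5.1). ∎

In particular $|w^k|\le CB$, and
$$|W^k|_M^2\le\lambda^2\big(|W^{k-1}|_M^2+2\langle s^k,W^k\rangle\big).\tag{5.2}$$

The adjoint state is the response to $(-P^*\nabla\ell(Px^{k-1}),0)$. By (H4), the response to a constant source $(P^*u,0)$ is $D_zw^k\,u$. Writing $\varphi^k=\langle K_ix^k,y^k\rangle$, we obtain for any vector $u$
$$G_i^k=-\langle\nabla_z\varphi^k,u\rangle+\langle K_ix^k,E_y^k\rangle+\langle K_iE_x^k,y^k\rangle,\tag{5.3}$$
where $E^k=(E^k_x,E^k_y)$ is the response to $(P^*e^k,0)$ with $e^k=u-\nabla\ell(Px^{k-1})$.

### 5.2. Proof of Theorem 2.2 and Corollary 2.4

By (5.2), $|w^k-w_\varepsilon|\le CB\lambda^k$. Take $u=u_\varepsilon$ in (5.3), so that $|e^k|\le CB\lambda^k$. By (5.2) again, a source acting only at step $k$ produces at step $N$ a response of norm at most $C\lambda^{N-k}|s^k|$. Hence $|E^N|\le CBN\lambda^N$. Also $|\varphi^N-\varphi_\varepsilon|\le CB^2\lambda^N$.

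Integrating the first term of (5.3) by parts and using (3.3), we find for almost every $\theta$
$$|\mathbb E\,G_i^N-A_\varepsilon|\le\int|\varphi^N-\varphi_\varepsilon|\,|\operatorname{div}(\rho u_\varepsilon)|\,dz+CIN\lambda^N\le CIN\lambda^N.\tag{5.4}$$
With (4.1), this proves assertion 1.

Lemma 3.2 gives
$$\Big|\int(A_\varepsilon-\partial_iR)\,\mu\,d\theta\Big|=\Big|\int(R_\varepsilon-R)\,\partial_i\mu\,d\theta\Big|\le CI\kappa_i\varepsilon .$$
The condition $\lambda^N\le N^{-2}$ implies $N\lambda^N\le1/N\le C\varepsilon$. So (5.4) yields assertion 2.

For assertion 3, apply (5.2) to each $\partial_{z_j}w^k$, sum over $j$, and iterate:
$$\sum_j|\partial_{z_j}w^N|_M^2\le2\sum_{k=1}^N\lambda^{2(N-k+1)}\operatorname{div}(Px^k).$$
Multiply by $B^4\rho$ and integrate by parts. Since $|x^k|\le CB$ and $\sum_{j\ge1}\lambda^{2j}\le C/\varepsilon$, we get $\mathbb E[B^4\|D_zw^N\|^2]\le CI/\varepsilon$. Finally, (5.3) gives $|G_i^N|\le CB^2(\|D_zw^N\|+1)$. This proves Theorem 2.2.

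In Corollary 2.4, the density depends on $N$ and $I=O(N^2)$. By (5.4), $\mathbb E\,G^N-\nabla R_\varepsilon=O(1/N)$ in $L^\infty$. Since $\xi_\varepsilon$ is $(1/\varepsilon)$-Lipschitz in $z$,
$$R_\varepsilon(\theta)-\ell(\xi_\varepsilon(\theta,z_0))=O\big(1/(N^2\varepsilon)\big)\to0$$
uniformly in $\theta$. By Section 3.2, $\ell(\xi_\varepsilon(\theta,z_0))\to\mathcal L(\theta)$ pointwise and boundedly. The gradients therefore converge in distributions. ∎

### 5.3. Proof of Theorem 2.3

Let $u=\nabla\ell(\xi)$. In case (a), $u_\varepsilon=u$ is constant. In case (b), the maps $u_\varepsilon$ are $(\beta/\gamma)$-Lipschitz in $z$ and converge locally uniformly to $u$. In both cases $\operatorname{div}(\rho u_\varepsilon)$ converges weakly to $\operatorname{div}(\rho u)$, and
$$|\operatorname{div}(\rho u_\varepsilon)|,\ |\operatorname{div}(\rho u)|\le C(B|\nabla\rho|+n\rho).\tag{5.5}$$
Moreover $\varphi_\varepsilon\to\varphi$ almost everywhere. Hence (4.1) becomes
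$$\partial_iR=\int\varphi\operatorname{div}(\rho u)\,dz\quad\text{for almost every }\theta.\tag{5.6}$$

In case (a), $E^k=0$, so $\mathbb E\,G_i^N=\int\varphi^N\operatorname{div}(\rho u)\,dz$. As $\tau\sigma L^2<1$, the iterates converge to a saddle point [8, Theorem 1]. Thus $\varphi^N\to\varphi$ almost everywhere, and dominated convergence concludes.

We turn to (b). Let $(x,y)$ be a saddle point. Summing (5.1) gives
$$\sum_{k\ge0}|x^k-x|^2\le CB^2.\tag{5.7}$$
For sequences, write $\langle a^k,c^k\rangle_N=\frac1N\sum_{k=1}^N\langle a^k,c^k\rangle$, with associated norm $\|\cdot\|_N$. If $W$ is the response to $s$, then by (5.1)
$$\mathcal E(s):=\langle s^k,W^k\rangle_N\ge\gamma\|X\|_N^2 .$$
So $\mathcal E$ is a nonnegative quadratic form.

*Step 1: energy of the parameter derivative.* By (H4), $\partial_iw^k$ is the response to
$$s_*^k=(a_*^k,b_*^k)=\big(-K_i^*y^{k-1},\ K_i(2x^k-x^{k-1})\big).$$
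Let $\mathcal E_*=\mathcal E(s_*)$ and $\Phi=\langle b_*^k,y^k\rangle_N$. The product rule gives
$$\mathcal E_*=\partial_i\Phi-\langle\partial_ib_*^k,y^k\rangle_N+\langle a_*^k,\partial_ix^k\rangle_N\le\partial_i\Phi+CB^2+CB\|\partial_ix^k\|_N .$$
Since $\gamma\|\partial_ix^k\|_N^2\le\mathcal E_*$, Young's inequality yields $\mathcal E_*\le2\partial_i\Phi+CB^2$. As $|\Phi|\le CB^2$, integration by parts in $\theta$ gives, for almost every $z$,
$$\int\mathcal E_*\,\mu\,d\theta\le CB^2\kappa_i.\tag{5.8}$$

*Step 2: the second moment.* Let $W$ be the response to any source $(a^k,0)$, and let
$$\Gamma(a)=\langle K_ix^k,Y^k\rangle_N+\langle K_iX^k,y^k\rangle_N .$$
From (5.1) we get
$$\|X\|_N\le\|a\|_N/\gamma,\qquad\mathcal E(a,0)\le\|a\|_N^2/\gamma,\qquad\max_{k\le N}|Y^k|\le C\sqrt N\|a\|_N.$$
The Cauchy–Schwarz inequality for $\mathcal E$ reads
$$\big|\langle a^k,\partial_ix^k\rangle_N+\langle a_*^k,X^k\rangle_N+\langle b_*^k,Y^k\rangle_N\big|\le2\sqrt{\mathcal E(a,0)\,\mathcal E_*}.$$
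It follows that $|\langle b_*^k,Y^k\rangle_N|\le C\|a\|_N(B+\sqrt{\mathcal E_*})$. By (5.7), $\|b_*^k-K_ix^k\|_N\le CB/\sqrt N$, which compensates the bound on $\max|Y^k|$. Therefore
$$|\Gamma(a)|\le C\|a\|_N\big(B+\sqrt{\mathcal E_*}\big).\tag{5.9}$$
For $a^k=-\nabla\ell(x^{k-1})$ we have $\Gamma(a)=\bar G_i^N$ and $\|a\|_N\le CB$. With (5.8), this proves the second estimate of (b).

*Step 3: the envelope error.* Let $\hat x,\hat y,\hat\varphi$ be the means of $x^k,y^k,\varphi^k$ over $1\le k\le N$. By (5.7),
$$|\hat\varphi-\langle K_ix,\hat y\rangle|\le CB^2/\sqrt N.$$
The ergodic estimate [9, Theorem 1] states that
$$\Lambda(\hat x,y')-\Lambda(x',\hat y)\le|(x',y')-w^0|_M^2/(2N)\quad\text{for all }x',y'.$$
Taking $y'=y$ gives $\Lambda(x',\hat y)\ge V-CB^2/N$ whenever $|x'|\le B$.

For $h\in\mathbb R$, let $x_h$ and $V_h$ be the primal solution and the value at $\theta+he_i$. Take $x'=(x+x_h)/2$. Strong convexity and $\Lambda(x,\hat y)\le V$ give
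$$\Lambda(x_h,\hat y)\ge V+\tfrac\gamma4|x_h-x|^2-CB^2/N.$$
Also $V_h\ge\Lambda(x_h,\hat y)+\langle(K(\theta+he_i)-K(\theta))x_h,\hat y\rangle$. Taylor's formula and Young's inequality now yield
$$V_h-V\ge h\langle K_ix,\hat y\rangle-CB^2(h^2+1/N).$$
The same argument applies to $y$ in place of $\hat y$. Using both inequalities at $\pm h$, with $h>0$, we find
$$|\langle K_ix,\hat y\rangle-\varphi|\le\frac{V_h-2V+V_{-h}}h+CB^2\Big(h+\frac1{Nh}\Big).$$
By (3.1), $V$ is $CB^2$-Lipschitz in $\theta_i$. Moving one difference onto $\mu$ bounds the $\mu$-integral of the first term by $CB^2h\kappa_i$. The choice $h=(\kappa_iN)^{-1/2}$ gives
$$\int|\hat\varphi-\varphi|\,\mu\,d\theta\le CB^2\sqrt{\kappa_i/N}.\tag{5.10}$$

*Step 4: the bias.* By (5.3) and (5.6),
$$\mathbb E\,\bar G_i^N-\partial_iR=\int(\hat\varphi-\varphi)\operatorname{div}(\rho u)\,dz+\mathbb E\,\Gamma(e).$$
By (5.5) and (5.10), the first term has $L^1(\mu)$ norm at most $CnI\sqrt{\kappa_i/N}$. By (5.7), $\|e\|_N\le CB/\sqrt N$, so (5.8) and (5.9) bound the $L^1(\mu)$ norm of the second by $CI\sqrt{\kappa_i/N}$. ∎

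## 6. Applications and examples

### 6.1. Learning linear operators

Under (H1), assumption (H2) holds in the following cases.

- **Bounded domains.** If $g$ and $f^*$ have bounded domains, (H2) is automatic. This covers matrix games, and TV inpainting with pixel values in $[0,1]$.
- **Denoising.** If $g$ is strongly convex and $f$ is Lipschitz, then $y$ is bounded and $x$ grows at most linearly in $z$. Theorem 2.3(b) thus applies to the unsmoothed shearlet model tested in [3].
- **The denoising model of [10].** Here one minimizes $\frac12|\xi-z|^2+\|q\|$ subject to $\nabla\xi=Q(\theta)^*q$, where $\|\cdot\|$ is a norm, $\nabla$ is a discrete gradient, and $x=(\xi,q)$. Assume that $Q(\theta)$ is uniformly injective. Comparison with $x=0$ bounds $x$, and $Q(\theta)y\in\partial\|\cdot\|(q)$ bounds $y$.
- **Linear and conic programs.** If $x$ ranges over a compact convex set and the conic constraint on $K(\theta)x$ is uniformly strictly feasible, the multipliers grow at most linearly in the cost $z$.

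For such problems, Theorem 2.2 gives a finite-time learning guarantee. Let $\zeta$ have a test density supported in the unit ball. For $\delta\in(0,1]$, put $R^\delta(\theta)=\mathbb E_\zeta R(\theta+\delta\zeta)$. Then $\nabla R^\delta(\theta)$ is an average of gradients of $R$ within distance $\delta$ of $\theta$.

**Corollary 6.1.** *Let $N$ and $\varepsilon$ be as in Theorem 2.2. With independent samples $(\zeta_j,z_j)$ and $h=\sqrt{\delta\varepsilon/T}$, iterate $\theta_{j+1}=\theta_j-h\,G^N(\theta_j+\delta\zeta_j,z_j)$. Then, with expectation over all samples,*
$$\frac1T\sum_{j<T}\mathbb E|\nabla R^\delta(\theta_j)|^2\le C'\Big(\frac1{\sqrt{\delta\varepsilon T}}+\frac{\varepsilon^2}{\delta^2}\Big),$$
*where $C'$ depends only on $C$, $I$, $d$ and the law of $\zeta$.*

*Proof.* The oscillation of $R$ is at most $CI$, and $\nabla R^\delta$ is $(C'/\delta)$-Lipschitz by Theorem 2.1. Given $\theta_j$, the estimator of $\nabla R^\delta(\theta_j)$ has bias at most $C'\varepsilon/\delta$ and second moment at most $C'/\varepsilon$. Hence
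$$\mathbb ER^\delta(\theta_{j+1})\le\mathbb ER^\delta(\theta_j)-\frac h2\mathbb E|\nabla R^\delta(\theta_j)|^2+C'\frac{h\varepsilon^2}{\delta^2}+C'\frac{h^2}{\delta\varepsilon}.$$
Sum over $j$. ∎

### 6.2. A jump

Take $n=m=p=1$, $K(\theta)=\theta$ locally, and $\ell(x)=x^2/2$. Let $g$ and $f^*$ be the indicator functions of $[0,1]$ and $\{1\}$, and start from $w^0=(0,1)$. The solution is $\mathbf 1_{z>\theta}$. Almost every sample gradient vanishes, whereas $R'(\theta)=-\rho(\theta)/2$.

For $\varepsilon=0$ and $0<N\tau(z-\theta)<1$, we have $x^k=k\tau(z-\theta)$ and
$$G^N=-\tfrac12\tau^2N(N-1)(z-\theta).$$
For almost every other $z$, $G^N=0$. Thus $\mathbb E\,G^N\to-\rho(\theta)/4$. The unregularized method finds half of the gradient.

Now take $\varepsilon=\varepsilon_N$ as in Theorem 2.2, and put $t=(z-\theta)/\varepsilon$ and $q=(1+\tau\varepsilon)^{-1}$. If $0<t(1-q^N)<1$, then $x^k=t(1-q^k)$ and
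$$G^N=-t\big[(1-q^N)/\varepsilon-\tau Nq^N\big].$$
Elsewhere $G^N=0$ almost everywhere. Hence $\mathbb E\,G^N\to-\rho(\theta)/2$ and $\varepsilon\,\mathbb E|G^N|^2\to\rho(\theta)/3$. Since $q^N\le N^{-4}$, the bias is $-\varepsilon\rho'(\theta)/3+o(\varepsilon)$. Both orders in Theorem 2.2 are attained.

### 6.3. Divergence for almost every sample

The expectation in Theorem 2.3 cannot be removed, even under the hypotheses of [3, Theorem 2.1].

**Proposition 6.2.** *There are strongly convex $g$ and $f^*$ with the following property, for $\varepsilon=0$, $\tau=\sigma=1$, $K(\theta)=(\theta,0)^T$, a linear loss and a fixed starting point. Both proximity operators are differentiable everywhere, yet for every $\theta\in(0,\frac12]$ and almost every $z$, neither $G^N$ nor $\bar G^N$ converges.*

*Proof.* Let $n=p=1$, $m=2$, $g(x)=x^2/2$ and $\ell(x)=x$. Set $N_0=0$, $N_j=100^j$ for $j\ge1$, and $\delta_k=4^{-N_j}$ for $N_{j-1}<k\le N_j$. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $(3/4,3/2)$ and equal to $1$ near $1$. For small $\alpha>0$, define
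$$\Psi(t,s)=\alpha t^2+\frac{s^2}4-\alpha\sum_{k\ge1}\delta_k^2\,\chi(2^ks)\cos(t/\delta_k).$$
The summands have disjoint supports and $\delta_k\le4^{-k}$. The gradient of the sum is thus $O(s^2)$, so $\nabla\Psi$ is differentiable everywhere. Moreover $\Psi_{tt}\in[\alpha,3\alpha]$, $\Psi_{ts}=O(\alpha)$ and $\Psi_{ss}=\frac12+O(\alpha)$. For small $\alpha$, the eigenvalues of $D^2\Psi$ lie in $[\alpha/2,3/4]$. Hence $f^*=\Psi^*-\frac12|\cdot|^2$ is strongly convex and $\operatorname{prox}_{f^*}=\nabla\Psi$.

Start from $x^0=0$ and $y^0=(0,\frac12)$. Then $\tilde y^k=(t_k,2^{-k})$, where
$$t_{k+1}=\theta z+(1-\theta^2)\big(2\alpha t_k+\alpha\delta_k\sin(t_k/\delta_k)\big).$$
With $t_*=\theta z/(1-2\alpha(1-\theta^2))$, we get $|t_{k+1}-t_*|\le2\alpha|t_k-t_*|+\alpha\delta_k$. So $t_k\to t_*$. If $(2\alpha)^{0.09}<1/5$ and $j$ is large, we also have
$$|t_k-t_*|\le3\alpha\delta_k\quad\text{for }N_j/10\le k\le N_j.$$

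Put $c_k=\cos(t_k/\delta_k)$. The adjoint recursion is
$$X^k=\tfrac12(X^{k-1}-\theta Y_1^{k-1}-1),\qquad Y_1^k=\alpha(2+c_k)\big((1-\theta^2)Y_1^{k-1}-\theta\big).$$
Hence $Y_1^k=-\alpha\theta(2+c_k+O(\alpha))$ and $X^k=-1+O(\alpha)+o(1)$. Also $y_1^k\to2\alpha t_*$ and $x^k\to z-2\alpha\theta t_*$. Therefore
$$G^k=-\alpha\theta z\,(4+c_k+O(\alpha))+o(1).$$
On the last nine tenths of $[1,N_j]$, $c_k$ is within $3\alpha$ of $\cos(4^{N_j}t_*)$. By Weyl's theorem on sequences of distinct integers, $4^{N_j}t_*$ is equidistributed modulo $2\pi$ for almost every $z$. These cosines therefore cluster at both $1$ and $-1$. For small $\alpha$, neither $G^{N_j}$ nor $\bar G^{N_j}$ converges. ∎
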